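\documentclass[10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,bm}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\dd}{\mathrm{d}}

\title{A Short Solution of the Mean Field Game\\ between Informed Traders and a Broker}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the result of Bergault and Sánchez-Betancourt that the game between a broker and a mean field of informed traders with common inventory penalties has a unique Nash equilibrium, given by explicit linear feedbacks. The horizon is arbitrary, and the permanent price impact satisfies a bound that is weaker than theirs. The broker and the traders solve the same quadratic problem, and one inequality for that problem shows that a round of best responses is a contraction. This also lets us read the strategies off a single matrix exponential, with no ansatz and no theory of Riccati equations. The original formulation allows random penalties too. We show that the result fails in that generality, and we recover existence and uniqueness when the bound holds with the harmonic mean of the running penalty in place of its mean.
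\end{abstract}

\section{Introduction}

A broker who trades with informed clients may keep their orders on his book or hedge them in a lit market. Hedging moves the price, and so it changes what the clients wish to trade. An equilibrium between the broker and his clients is a fixed point of this feedback loop.

\medskip
Building on the model of Cartea and Sánchez-Betancourt \cite{CS}, Bergault and Sánchez-Betancourt \cite{BS} study this problem for a mean field of informed traders.\footnote{Our references to \cite{BS}, including the corrections in Section \ref{sec_random}, concern the arXiv version of January 2024. We make no claim about the later journal version.} Their main result is that, under a bound on the permanent impact, the game has a unique equilibrium, which is linear and available in closed form. Their proof follows Casgrain and Jaimungal \cite{CaJ}. Four lemmas and two theorems characterise the best responses by forward-backward stochastic differential equations (FBSDEs). Two ansatzes then turn these into eleven ordinary differential equations. Four of them form a non-symmetric matrix Riccati equation, whose global solvability is the main difficulty and is obtained from the non-blow-up theorem of Freiling, Jank, and Sarychev \cite{FJS}. We know of no other proof of the result.

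\medskip
Contraction arguments have been used in mean field games since the early work of Huang, Caines, and Malhamé \cite{HCM}. In the broker-trader games closest to ours, they come with a restriction that involves the horizon. Cartea, Jaimungal, and Sánchez-Betancourt \cite{CJS} use one for short horizons in a model with transient impact, and Wu and Jaimungal \cite{WJ} do so under partial information. In the Stackelberg game of Bergault, Cardaliaguet, and Yan \cite{BCY}, the explicit bound on the impact shrinks as the horizon grows.

\medskip
Our observation is that the assumptions of \cite{BS} already make the best responses contract, whatever the horizon. If the mean speed of the clients changes by $v$, then the speed of the broker changes by some $u$, and the traders answer with a change $w$. One inequality, applied to each side in turn, gives
\[
\|u\|\le \frac{1+\sqrt3}{2}\,\|v\|\qquad\text{and}\qquad \|w\|\le\frac{1}{\sqrt2}\,\|u\|
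\]
in $L^2$. The product of the two constants is below $0.97$, so existence and uniqueness follow before any equation is solved. Uniqueness on the intervals $[t,T]$ then shows that a certain $3\times3$ matrix is invertible, which is all that the closed form requires. Apart from elementary stochastic calculus, the proof uses only the theorems of Riesz and Banach. The solvability of the Riccati equation is a by-product.

\medskip
The individual tools are known. The variational form of the optimality condition is used by Bank, Soner, and Voß \cite{BSV} and in \cite{CaJ,BS}. Pairing a backward equation with its forward state is the basic step of the monotonicity method, see Peng and Wu \cite{PW}; for liquidation games under weak interaction conditions, see Fu et al.\ \cite{FGHP} and Chen et al.\ \cite{CWXZ}. The quadratic form whose sign is checked in \cite{BS} is a weighted sum of our two pairings. We keep the two apart and compose the resulting bounds. Writing a feedback as a quotient of solutions to a linear system goes back to Radon (see Freiling \cite{F}), and Neuman and Voß \cite{NV} solve a trading FBSDE with a matrix exponential. The formula for a single trader with a signal is in Cartea and Jaimungal \cite{CJ} and Lehalle and Neuman \cite{LN}.

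\medskip
One point of \cite{BS} needs a correction. The traders' inventory penalties are random there, and they are replaced by their means when the FBSDE is averaged. We solve the averaged system, and the problem of the individual trader, for every law of the penalties. We prove, however, that the two solutions are consistent if and only if the penalties are deterministic, so this restriction cannot be avoided by any proof. The parameters of the private signals may be random throughout.

\medskip
Section \ref{sec_game} recalls the game and the result to be proved. Section \ref{sec_proof} contains the whole proof. Section \ref{sec_random}, on which the proof does not depend, shows what fails with random penalties, and Section \ref{sec_concl} concludes.

\section{The mean field game}\label{sec_game}

\subsection{Probabilistic framework}

Fix $T>0$ and two independent Brownian motions $W^\alpha$ and $W^I$. The \emph{type} of the representative trader is a vector $(k^I,\sigma^I,a^I,\phi^I)$ of positive integrable random variables, independent of $(W^\alpha,W^I)$. We write $\bar a=\E[a^I]$ and $\bar\phi=\E[\phi^I]$. The common and private signals start at zero and follow
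\[
\dd\alpha_t=-k^\alpha\alpha_t\,\dd t+\sigma^\alpha\,\dd W^\alpha_t,\qquad
\dd\alpha^I_t=-k^I\alpha^I_t\,\dd t+\sigma^I\,\dd W^I_t,
\]
with constants $k^\alpha,\sigma^\alpha>0$. Let $\mathbb F=(\Fc_t)$ be the completed filtration generated by the type and both Brownian motions, and let $\mathbb F^\alpha=(\Fc^\alpha_t)$ be the one generated by $W^\alpha$. By independence, every $\mathbb F^\alpha$-martingale is an $\mathbb F$-martingale.

\subsection{Admissible controls}

Trading speeds belong to the Hilbert space $\Ac$ of square-integrable $\mathbb F$-progressively measurable processes, with inner product $\langle u,v\rangle=\E\big[\int_0^Tu_tv_t\,\dd t\big]$ and norm $\|\cdot\|$. Processes that agree $\mathbb P\otimes\dd t$-almost everywhere are identified. Let $\Ac^\alpha$ be the closed subspace of $\mathbb F^\alpha$-progressively measurable processes. The orthogonal projection $\Pi$ onto $\Ac^\alpha$ is given by $(\Pi\nu)_t=\E[\nu_t\,|\,\Fc^\alpha_t]$.

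The trader chooses $\nu^I\in\Ac$ and the broker chooses $\nu^B\in\Ac$. The speeds in the population have distribution $\mu_t$ and mean $\bar\nu_t=\int_\R x\,\mu_t(\dd x)$. The inventories of the trader, of the population, and of the broker are
\[
Q^I_t=\int_0^t\nu^I_s\,\dd s,\qquad \bar Q_t=\int_0^t\bar\nu_s\,\dd s,\qquad \bar Q^B_t=\int_0^t(\nu^B_s-\bar\nu_s)\,\dd s.
\]

\subsection{Optimisation problems and equilibria}

The permanent impact $b$, the trading costs $\eta^I,\eta^B$, and the broker's penalties $a^B,\phi^B$ are positive constants. The two criteria are
\begin{align*}
H^{I,\nu^B}(\nu^I)&=\E\bigg[\int_0^T\Big\{Q^I_t\,(b\,\nu^B_t+\alpha_t+\alpha^I_t)-\eta^I(\nu^I_t)^2-2a^IQ^I_t\nu^I_t-\phi^I(Q^I_t)^2\Big\}\dd t\bigg],\\
H^{B,\mu}(\nu^B)&=\E\bigg[\int_0^T\Big\{\bar Q^B_t\,(b\,\nu^B_t+\alpha_t)+\eta^I\!\int_\R x^2\mu_t(\dd x)-\eta^B(\nu^B_t)^2\\
&\hspace{5cm}-2a^B\bar Q^B_t(\nu^B_t-\bar\nu_t)-\phi^B(\bar Q^B_t)^2\Big\}\dd t\bigg].
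\end{align*}
In \cite{BS}, $H^{I,\nu^B}$ is taken to be real-valued on $\Ac$. We make this explicit by assuming that $\alpha^I\in\Ac$ and that $a^I,\phi^I$ are bounded. Remark \ref{rem_unbounded} removes the boundedness.

\begin{definition}
A solution of the game is a triple $(\mu,\nu^I,\nu^B)$ in which $\nu^I$ maximises $H^{I,\nu^B}$ over $\Ac$, $\nu^B$ maximises $H^{B,\mu}$ over $\Ac$, and $\mu_t$ is the law of $\nu^I_t$ given $\Fc^\alpha_t$ for almost every $t$.
\end{definition}

The assumptions of \cite{BS} are
\begin{equation}\label{old}
b\le\min\{2a^B,\ 2\eta^B,\ 2\eta^I,\ 4\phi^B,\ 4\bar\phi\}.
\end{equation}
Throughout the paper we assume only their consequence
\begin{equation}\label{hyp}
b\le 2a^B,\qquad b^2\le 8\,\eta^B\phi^B,\qquad b^2\le 8\,\eta^I\bar\phi.
\end{equation}

The result of \cite{BS} is built around the \emph{mean field system}
\begin{equation}\label{mfs}
\begin{cases}
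-\dd(2\eta^B\nu^B_t)=(b\,\bar\nu_t+\alpha_t-2\phi^B\bar Q^B_t)\,\dd t-\dd Z^B_t, & 2\eta^B\nu^B_T=-(2a^B-b)\,\bar Q^B_T,\\[2pt]
-\dd(2\eta^I\bar\nu_t)=(b\,\nu^B_t+\alpha_t-2\bar\phi\,\bar Q_t)\,\dd t-\dd\bar Z_t, & 2\eta^I\bar\nu_T=-2\bar a\,\bar Q_T.
\end{cases}
\end{equation}
Here and below, speeds in $\Ac$ solve an FBSDE if they have versions that satisfy it for some square-integrable $\mathbb F$-martingales, denoted by $Z$. The result has four parts.
\begin{enumerate}
\item[(a)] The best response of each player is the unique solution of an FBSDE (Lemma \ref{lem}).
\item[(b)] System \eqref{mfs} has a unique solution, an explicit linear feedback of $(\bar Q^B,\bar Q,\alpha)$ (Theorems \ref{thm_contraction} and \ref{thm_broker}).
\item[(c)] The trader's response to it is an explicit linear feedback of $(\bar Q^B,\bar Q,\alpha,Q^I,\alpha^I)$ (Theorem \ref{thm_trader}).
\item[(d)] When $a^I$ and $\phi^I$ are deterministic, these strategies form the unique solution of the game (Theorem \ref{thm_trader}).
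\end{enumerate}
Proposition \ref{prop_only} shows that (d) is false without its restriction.

\section{Solving the game}\label{sec_proof}

\subsection{The players' optimality condition}

Let $\eta>0$ be a constant, let $a\ge0$ and $\phi>0$ be bounded and $\Fc_0$-measurable, and let $\beta,\theta\in\Ac$. An agent who sees the price drift $\beta$ and serves the order flow $\theta$ maximises over $\nu\in\Ac$ the functional
\begin{equation}\label{J}
J(\nu)=\E\bigg[\int_0^T\big(\beta_tq_t-\eta\,\nu_t^2-\phi\,q_t^2\big)\dd t-a\,q_T^2\bigg],\qquad q_t=\int_0^t(\nu_s-\theta_s)\,\dd s.
\end{equation}
Both criteria have this form, up to a term that does not depend on the control. To see it, use $2\int_0^Tq_t\,\dd q_t=q_T^2$, after writing $b\,\nu^B=b\,\bar\nu+b\,(\nu^B-\bar\nu)$ in the broker's criterion. The data are as follows.
\[
\begin{array}{l|ccccc}
&\eta&a&\phi&\beta&\theta\\\hline
\text{trader}&\eta^I&a^I&\phi^I&b\,\nu^B+\alpha+\alpha^I&0\\
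\text{broker}&\eta^B&a^B-b/2&\phi^B&b\,\bar\nu+\alpha&\bar\nu
\end{array}
\]

\begin{lemma}\label{lem}
The functional $J$ has a unique maximiser $\nu$, which is the unique solution in $\Ac$ of
\begin{equation}\label{fbsde}
-\dd(2\eta\,\nu_t)=(\beta_t-2\phi\,q_t)\,\dd t-\dd Z_t,\qquad \eta\,\nu_T=-a\,q_T.
\end{equation}
It is linear in $(\beta,\theta)$, it lies in $\Ac^\alpha$ if $\beta,\theta\in\Ac^\alpha$ and $a,\phi$ are deterministic, and it satisfies
\begin{equation}\label{key}
\langle\nu,\nu-\theta\rangle\le\E\bigg[\int_0^T\frac{\beta_t^2}{16\,\eta\,\phi}\,\dd t\bigg].
\end{equation}
\end{lemma}

\begin{proof}
For $w\in\Ac$ put $\tilde w_t=\int_0^tw_s\,\dd s$. Expanding the squares gives $J(\nu+w)=J(\nu)+L_\nu(w)-N(w)$, where
\begin{align*}
L_\nu(w)&=\E\bigg[\int_0^T\big\{(\beta_t-2\phi\,q_t)\,\tilde w_t-2\eta\,\nu_tw_t\big\}\dd t-2a\,q_T\tilde w_T\bigg],\\
N(w)&=\E\bigg[\int_0^T\big(\eta\,w_t^2+\phi\,\tilde w_t^2\big)\dd t+a\,\tilde w_T^2\bigg].
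\end{align*}
The form $L_0$ is continuous and $\sqrt N$ is an equivalent Hilbert norm on $\Ac$. By the Riesz representation theorem, $J(w)=\text{const}-N(w-\nu^\circ)$ for some $\nu^\circ\in\Ac$, so there is exactly one maximiser. By the expansion, $\nu$ is the maximiser if and only if $L_\nu=0$. By Fubini's theorem, this means that
\begin{equation}\label{foc}
2\eta\,\nu_t=\E\bigg[\int_t^T(\beta_s-2\phi\,q_s)\,\dd s-2a\,q_T\,\bigg|\,\Fc_t\bigg]\qquad\mathbb P\otimes\dd t\text{-a.e.},
\end{equation}
which is \eqref{fbsde} in integrated form. Linearity follows from uniqueness. When the data are $\mathbb F^\alpha$-adapted, the same argument in $\mathbb F^\alpha$ gives a solution of \eqref{fbsde} in $\Ac^\alpha$, and this must be $\nu$.

Finally, take $w=\nu-\theta$, so that $\tilde w=q$. Then $L_\nu(w)=0$ reads
\begin{equation}\label{energy}
2\eta\,\langle\nu,\nu-\theta\rangle=\E\bigg[\int_0^T\big(\beta_tq_t-2\phi\,q_t^2\big)\dd t-2a\,q_T^2\bigg],
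\end{equation}
and \eqref{key} follows from $a\ge0$ and $\beta q-2\phi q^2\le\beta^2/(8\phi)$.
\end{proof}

\subsection{The best responses contract}

Let $\Bc(v)$ be the broker's best response to a mean speed $v\in\Ac$. Let $\Ic(\beta)$ be the trader's best response to a drift $\beta$, and let $\bar\Ic(\beta)$ be that of a trader with penalties $(\bar a,\bar\phi)$. Define
\[
\bar\Phi(v)=\bar\Ic\big(b\,\Bc(v)+\alpha\big)\quad\text{on }\Ac,\qquad\qquad
\Phi(v)=\Pi\,\Ic\big(b\,\Bc(v)+\alpha+\alpha^I\big)\quad\text{on }\Ac^\alpha.
\]
By Lemma \ref{lem}, system \eqref{mfs} says that $\nu^B=\Bc(\bar\nu)$ and $\bar\nu=\bar\Phi(\bar\nu)$. In the same way, the solutions of the game correspond one-to-one to the fixed points $\bar\nu$ of $\Phi$, because $\bar\nu$ determines $\nu^B$, then $\nu^I$, and then $\mu$.

\begin{theorem}\label{thm_contraction}
Assume \eqref{hyp} and let $\rho=(1+\sqrt3)/(2\sqrt2)<1$.
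\begin{enumerate}
\item[$(i)$] The map $\bar\Phi$ is $\rho$-Lipschitz, and \eqref{mfs} has a unique solution in $\Ac^2$.
\item[$(ii)$] If $b^2\,\E[1/\phi^I]\le8\,\eta^I$, then $\Phi$ is $\rho$-Lipschitz and the game has a unique solution. This condition is part of \eqref{hyp} when $\phi^I$ is deterministic.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $v=v_1-v_2$ and $u=\Bc(v_1)-\Bc(v_2)$. By linearity, $u$ solves the broker's equation \eqref{fbsde} with $(\beta,\theta)=(b\,v,v)$. Hence \eqref{key} gives
\[
\|u\|^2-\|u\|\,\|v\|\le\langle u,u-v\rangle\le\frac{b^2}{16\,\eta^B\phi^B}\,\|v\|^2\le\frac12\,\|v\|^2,
\qquad\text{so}\qquad \|u\|\le\frac{1+\sqrt3}{2}\,\|v\|.
\]
Next, $\bar\Phi(v_1)-\bar\Phi(v_2)=\bar\Ic(b\,u)$, and \eqref{key} with $\theta=0$ gives
\[
\|\bar\Ic(b\,u)\|^2\le\frac{b^2}{16\,\eta^I\bar\phi}\,\|u\|^2\le\frac12\,\|u\|^2\le\rho^2\,\|v\|^2.
\]
In $(ii)$, $\Phi(v_1)-\Phi(v_2)=\Pi\,\Ic(b\,u)$, where $u\in\Ac^\alpha$ is independent of $\phi^I$. As $\Pi$ does not increase norms, the same bound holds with $\E[1/\phi^I]$ in place of $1/\bar\phi$. Banach's fixed point theorem completes the proof.
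\end{proof}

The signals cancel in this proof and the horizon plays no role. In particular, on any interval $[t_0,T]$, system \eqref{mfs} with $\alpha\equiv0$ and zero inventories at $t_0$ has only the zero solution.

\subsection{The closed-form solution}

\subsubsection{The strategy of the broker}

Put $\bm x=(\bar Q^B,\bar Q,\alpha)^\intercal$ and $\bm\nu=(\nu^B,\bar\nu)^\intercal$, and let $\bm e_1,\bm e_2,\bm e_3$ be the standard basis of $\R^3$. System \eqref{mfs}, together with the forward dynamics, is
\begin{equation}\label{vector}
\dd\begin{pmatrix}\bm x_t\\ \bm\nu_t\end{pmatrix}=\bm M\begin{pmatrix}\bm x_t\\ \bm\nu_t\end{pmatrix}\dd t+\begin{pmatrix}\sigma^\alpha\bm e_3\,\dd W^\alpha_t\\ \dd\bm Z_t\end{pmatrix},\qquad \bm x_0=0,\qquad\bm\nu_T=\bm G\,\bm x_T,
\end{equation}
where
\[
\renewcommand{\arraystretch}{1.35}
\bm M=\begin{pmatrix}\bm A&\bm B\\ \bm C&\bm D\end{pmatrix}=
\left(\begin{array}{ccc|cc}
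0&0&0&1&-1\\
0&0&0&0&1\\
0&0&-k^\alpha&0&0\\\hline
\frac{\phi^B}{\eta^B}&0&-\frac1{2\eta^B}&0&-\frac b{2\eta^B}\\
0&\frac{\bar\phi}{\eta^I}&-\frac1{2\eta^I}&-\frac b{2\eta^I}&0
\end{array}\right),\qquad
\bm G=\begin{pmatrix}-\frac{2a^B-b}{2\eta^B}&0&0\\0&-\frac{\bar a}{\eta^I}&0\end{pmatrix}.
\]
Define $\bm R_t\in\R^{3\times3}$ and $\bm V_t\in\R^{2\times3}$ by
\[
\begin{pmatrix}\bm R_t\\ \bm V_t\end{pmatrix}=e^{(t-T)\bm M}\begin{pmatrix}\bm I_3\\ \bm G\end{pmatrix}.
\]

\begin{theorem}\label{thm_broker}
Assume \eqref{hyp}. Then $\bm R_t$ is invertible for all $t\in[0,T]$, and the unique solution of \eqref{mfs} is
\begin{equation}\label{broker}
\begin{pmatrix}\nu^{B,\star}_t\\ \bar\nu^\star_t\end{pmatrix}=\bm K_t\begin{pmatrix}\bar Q^{B,\star}_t\\ \bar Q^\star_t\\ \alpha_t\end{pmatrix},
\qquad\text{where}\qquad
\bm K_t=\begin{pmatrix}h^c_t&h^b_t&h^a_t\\ g^c_t&g^b_t&g^a_t\end{pmatrix}:=\bm V_t\bm R_t^{-1}.
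\end{equation}
\end{theorem}

\begin{proof}
We have $\bm R_T=\bm I_3$. Suppose that $\bm R_{t_0}\bm z=0$ for some $t_0<T$ and $\bm z\in\R^3$. On $[t_0,T]$, the pair $(\bm R_t\bm z,\bm V_t\bm z)$ satisfies the equation in \eqref{vector} without noise, as well as the terminal condition. Its signal component solves $y'=-k^\alpha y$ and vanishes at $t_0$, so it is identically zero. Its inventories also vanish at $t_0$. By the observation after Theorem \ref{thm_contraction}, the whole pair is zero, and so $\bm z=\bm R_T\bm z=0$. Thus $\bm R_{t_0}$ is invertible.

Now set
\[
\bm m_t=\sigma^\alpha\int_0^t\bm R_s^{-1}\bm e_3\,\dd W^\alpha_s,\qquad \bm x_t=\bm R_t\,\bm m_t,\qquad\bm\nu_t=\bm V_t\,\bm m_t.
\]
The components of these processes lie in $\Ac^\alpha$. By the product rule they satisfy \eqref{vector}, with $\dd\bm Z_t=\bm V_t\,\dd\bm m_t$, and clearly $\bm\nu_t=\bm K_t\bm x_t$. Uniqueness is Theorem \ref{thm_contraction}$(i)$.
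\end{proof}

\subsubsection{The strategy of the informed trader}

Let $\gamma=\sqrt{\phi^I/\eta^I}$ and
\[
\psi_t=\cosh\big(\gamma(T-t)\big)+\frac{a^I}{\eta^I\gamma}\,\sinh\big(\gamma(T-t)\big),
\]
so that $\psi\ge1$, $\psi''=\gamma^2\psi$, $\psi_T=1$, and $\psi'_T=-a^I/\eta^I$. Let $\bm c_t=(b,0)\,\bm V_t+\bm e_3^\intercal\bm R_t$, so that $b\,\nu^{B,\star}_t+\alpha_t=\bm c_t\,\bm m_t$.

\begin{theorem}\label{thm_trader}
Assume \eqref{hyp}. The unique maximiser of $H^{I,\nu^{B,\star}}$ is
\begin{equation}\label{trader}
\nu^{I,\star}_t=f^a_t\,\alpha_t+f^{a,I}_t\alpha^I_t+f^b_t\,\bar Q^\star_t+f^{b,I}_tQ^{I,\star}_t+f^c_t\,\bar Q^{B,\star}_t,
\end{equation}
with coefficients that depend only on time and on the type:
\[
f^{b,I}_t=\frac{\psi'_t}{\psi_t},\qquad
f^{a,I}_t=\int_t^T\frac{\psi_s\,e^{-k^I(s-t)}}{2\eta^I\psi_t}\,\dd s,\qquad
(f^c_t,f^b_t,f^a_t)=\bigg(\int_t^T\frac{\psi_s\,\bm c_s}{2\eta^I\psi_t}\,\dd s\bigg)\bm R_t^{-1}.
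\]
If $a^I$ and $\phi^I$ are deterministic, then $\Pi\,\nu^{I,\star}=\bar\nu^\star$ and $(\mu^\star,\nu^{I,\star},\nu^{B,\star})$ is the unique solution of the game, where $\mu^\star_t$ is the law of $\nu^{I,\star}_t$ given $\Fc^\alpha_t$.
\end{theorem}

\begin{proof}
Let $\nu=\Ic(\beta)$ have inventory $q$. By \eqref{fbsde}, the process $\psi\nu-\psi'q$ vanishes at $T$ and has differential $\psi_t(\dd Z_t-\beta_t\,\dd t)/(2\eta^I)$. Therefore
\begin{equation}\label{single}
\nu_t=\frac{\psi'_t}{\psi_t}\,q_t+\int_t^T\frac{\psi_s}{2\eta^I\psi_t}\,\E[\beta_s\,|\,\Fc_t]\,\dd s.
\end{equation}
For $\beta=b\,\nu^{B,\star}+\alpha+\alpha^I$, the martingale property of $\bm m$ gives $\E[\beta_s\,|\,\Fc_t]=\bm c_s\bm R_t^{-1}\bm x_t+e^{-k^I(s-t)}\alpha^I_t$. This proves \eqref{trader}.

For $\beta=\alpha^I$, equation \eqref{single} reads $q'=f^{b,I}q+f^{a,I}\alpha^I$ with $q_0=0$. So $\Ic(\alpha^I)$ is a function of the type and of $W^I$, and it is odd in $W^I$. It is therefore centred and independent of $W^\alpha$, which gives
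\begin{equation}\label{private}
\Pi\,\Ic(\alpha^I)=0.
\end{equation}
If the penalties are deterministic, then $\Ic=\bar\Ic$, and linearity gives $\nu^{I,\star}=\bar\nu^\star+\Ic(\alpha^I)$. Hence $\Phi(\bar\nu^\star)=\Pi\,\nu^{I,\star}=\bar\nu^\star$, and Theorem \ref{thm_contraction}$(ii)$ shows that $\Phi$ has no other fixed point.
\end{proof}

This completes the proof of (a)--(d).

\begin{remark}
Our coefficients are those of \cite{BS}. Since $\bm R'=(\bm A+\bm B\bm K)\bm R$, differentiating $\bm K=\bm V\bm R^{-1}$ gives
\begin{equation}\label{riccati}
\bm K'=\bm C+\bm D\bm K-\bm K(\bm A+\bm B\bm K),\qquad\bm K_T=\bm G.
\end{equation}
These are the six equations of \cite[Section 3.7.1]{BS}, and the first two columns are the matrix Riccati equation studied there. It thus has a solution on $[0,T]$, which is unique because the right-hand side is locally Lipschitz. With $\bm F=(f^c,f^b,f^a)$, differentiation also gives the five equations of \cite[Section 3.7.2]{BS}:
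\begin{gather*}
(f^{b,I})'=\frac{\phi^I}{\eta^I}-(f^{b,I})^2,\qquad (f^{a,I})'=(k^I-f^{b,I})f^{a,I}-\frac1{2\eta^I},\\
\bm F'=-f^{b,I}\bm F-\bm F(\bm A+\bm B\bm K)-\frac{(b\,h^c,\ b\,h^b,\ b\,h^a+1)}{2\eta^I}.
\end{gather*}
Wherever $g^a_t\ne0$, eliminating $\alpha_t$ from \eqref{broker} expresses the broker's speed through $\bar\nu^\star_t$, with the externalisation rate $h^a_t/g^a_t$ of \cite{BS}.
\end{remark}

\begin{remark}\label{rem_unbounded}
The three theorems also hold for unbounded $a^I,\phi^I$, in which case the trader's criterion takes values in $[-\infty,\infty)$. Apply Lemma \ref{lem} conditionally on each event $\{n-1<a^I+\phi^I\le n\}\in\Fc_0$ of positive probability. There, \eqref{energy} gives $2\eta^I\|\nu\|^2\le\langle\beta,q\rangle\le T\,\|\beta\|\,\|\nu\|$, with constants free of $n$. The pieces therefore form an element $\Ic(\beta)$ of $\Ac$. It is the unique maximiser, it is linear in $\beta$, and it satisfies \eqref{key} and \eqref{single}. These are the only properties of $\Ic$ that the theorems need.
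\end{remark}

\section{Random inventory penalties}\label{sec_random}

We now show that the two restrictions in Section \ref{sec_proof} cannot be dropped. The first result concerns the closed form.

\begin{proposition}\label{prop_only}
Assume \eqref{hyp}, with $a^I,\phi^I$ bounded. If the strategies \eqref{broker} and \eqref{trader} satisfy the equilibrium condition $\Pi\,\nu^{I,\star}=\bar\nu^\star$, then $a^I=\bar a$ and $\phi^I=\bar\phi$ almost surely.
\end{proposition}

\begin{proof}
We first check that $\bar Q^\star_T\neq0$ almost surely. We have $\bar Q^\star_T=\sigma^\alpha\int_0^T\Gamma_s\,\dd W^\alpha_s$, where $\Gamma=\bm e_2^\intercal\bm R^{-1}\bm e_3$ satisfies $\Gamma'=k^\alpha\Gamma-\bm e_2^\intercal\bm R^{-1}\bm B\bm K\bm e_3$. By \eqref{riccati}, $\bm K_T\bm e_3=0$ and $\bm K'_T\bm e_3=\bm C\bm e_3$. It follows that $\Gamma_T=\Gamma'_T=0$ and $\Gamma''_T=1/(2\eta^I)$. So $\Gamma\not\equiv0$, and $\bar Q^\star_T$ is a non-degenerate Gaussian variable.

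Let $\beta=b\,\nu^{B,\star}+\alpha\in\Ac^\alpha$. Let $J$ and $\bar J$ be the trader's functionals \eqref{J} for this drift, with penalties $(a^I,\phi^I)$ and $(\bar a,\bar\phi)$. Their maximisers are $\nu=\Ic(\beta)$ and $\bar\nu^\star$, and $\Pi\,\nu=\bar\nu^\star$ by the hypothesis and \eqref{private}. The process $y_t=\E\big[\int_t^T\beta_s\,\dd s\,\big|\,\Fc_t\big]$ lies in $\Ac^\alpha$, so \eqref{energy} and Fubini's theorem give
\[
J(\nu)=\tfrac12\langle y,\nu\rangle=\tfrac12\langle y,\bar\nu^\star\rangle=\bar J(\bar\nu^\star)=J(\bar\nu^\star).
\]
The last equality holds because $\bar\nu^\star$ is independent of the type. Thus $\bar\nu^\star$ maximises both functionals. Subtracting the two conditions \eqref{foc}, we get
\[
(a^I-\bar a)\,\bm e_2^\intercal\bm m_t+(\phi^I-\bar\phi)\bigg(\int_t^T\bm e_2^\intercal\bm R_s\,\dd s\bigg)\bm m_t=0
\]
for almost every $t$, and hence for all $t$ by continuity. Since $\bm e_2^\intercal\bm m_T=\bar Q^\star_T\ne0$, taking $t=T$ gives $a^I=\bar a$. Dividing by $T-t$ and letting $t\to T$ then gives $\phi^I=\bar\phi$.
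\end{proof}

The second result shows that $\E[1/\phi^I]$ cannot be replaced by $1/\bar\phi$ in Theorem \ref{thm_contraction}$(ii)$. We use the following fact from Kato \cite[Chapter IV, \S3.5]{K}. Suppose that bounded operators $\Lambda_\varepsilon$ converge in norm to $\Lambda_0$, and that a closed disc contains just one spectral point of $\Lambda_0$, an algebraically simple eigenvalue at its centre. Then, for small $\varepsilon$, the disc contains exactly one spectral point of $\Lambda_\varepsilon$, and this point is an eigenvalue.

\begin{proposition}
There are parameters satisfying \eqref{old}, with $a^I$ deterministic and $\phi^I$ taking two values, for which the game has either no solution or infinitely many.
\end{proposition}

\begin{proof}
The map $\Phi$ is affine, so it suffices to make $1$ an eigenvalue of its linear part. For $\varepsilon\in(0,1)$, take
\[
T=4,\qquad b=2,\qquad\eta^I=\phi^B=1,\qquad\eta^B=1/\varepsilon,\qquad a^B=1+1/\varepsilon,\qquad a^I=\varepsilon.
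\]
Let $\phi^I=1/\varepsilon$ with probability $\varepsilon$ and $\phi^I=\varepsilon$ otherwise. Then $\bar\phi\ge1$, so \eqref{old} holds.

The linear part of $\Phi$ restricts to an operator $\Lambda_\varepsilon$ on deterministic speeds $v\in L^2(0,4)$. By \eqref{foc}, the response $u$ of the broker and the response $w$ of a trader with $\phi^I=\varepsilon$ solve
\[
u_t=-q_4+\varepsilon\int_t^4(v_s-q_s)\,\dd s,\qquad
w_t=\int_t^4u_s\,\dd s-\varepsilon\bigg(\tilde w_4+\int_t^4\tilde w_s\,\dd s\bigg),
\]
where $q_t=\int_0^t(u_s-v_s)\,\dd s$ and $\tilde w_t=\int_0^tw_s\,\dd s$. By \eqref{key}, the response of the other traders has norm at most $\sqrt\varepsilon\,\|u\|/2$. At $\varepsilon=0$, the linear system for $(u,w)$ is boundedly invertible, with solution $u=\frac15\int_0^4v_s\,\dd s$ and $w_t=(4-t)\,u$. Hence $\Lambda_\varepsilon$ converges in norm to the rank-one operator
\[
(\Lambda_0v)_t=\frac{4-t}{5}\int_0^4v_s\,\dd s,
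\]
which has the algebraically simple eigenvalue $8/5$. For small $\varepsilon$, $\Lambda_\varepsilon$ therefore has exactly one eigenvalue $\lambda$ with $|\lambda-8/5|\le1/2$. It is real, because non-real eigenvalues come in conjugate pairs, and so $\lambda>1$. Multiplying $\eta^I$, $a^I$, and $\phi^I$ by $\lambda$ preserves \eqref{old} and divides $\Lambda_\varepsilon$ by $\lambda$. For these parameters, $1$ is an eigenvalue.
\end{proof}

\section{Conclusion}\label{sec_concl}

Under \eqref{hyp}, the game between a broker and informed traders with common penalties is settled by the inequality \eqref{key}. It makes the best responses contract on every horizon, which gives existence and uniqueness of the equilibrium and the invertibility behind its closed form. It also shows that repeated best responses converge to the equilibrium at a geometric rate.

\medskip
When the penalties differ across traders, the population does not behave like a trader with average penalties. The equilibrium still exists and is unique if the harmonic mean of $\phi^I$ is at least $b^2/(8\eta^I)$, and it can then be computed by iterating $\Phi$.

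\end{document}
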